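\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\CMI}{CMI}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\kl}{\mathsf{kl}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\Ent}{\mathsf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bh}{\mathbf h}
\newcommand{\e}{\epsilon}

\title{A Converse to Hypothesis Set Stability}
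\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypothesis set stability is a sufficient condition for generalization when one
sample is used both to build a hypothesis set of low complexity and to select
from it. We prove that a relaxed form of this condition is also necessary.
Consider the hypothesis sets obtained by running an algorithm $r$ times on
recodings of a sample and applying one of $N$ Lipschitz maps to the outputs.
For every algorithm, deterministic or randomized, either one such set memorizes
its sample, or there is a block size $k=\widetilde\Omega(\log N)$ such that,
after $k$ random training points are deleted, the output can be approximately
recovered from the remaining points, $\widetilde O(k/r)$ of the deleted ones,
and $\widetilde O(k/r)$ bits of information. The second property yields a
matching learning bound. A single quantity therefore determines, up to
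logarithmic factors, how much reuse of a sample an algorithm permits. In two
limiting cases the criterion becomes uniform stability and conditional mutual
information, and we show that the intermediate cases cannot be reduced to these.
\end{abstract}

\section{Introduction}

Learning theory has a small stock of explanations for generalization. The output
of an algorithm may lie in a class of low complexity \citep{Vapnik1998}, carry
little information about the sample \citep{Xu2017}, change little with any one
training point \citep{Bousquet2002}, or be determined by a few training points
\citep{Littlestone1986}. Many learners fit none of these descriptions, because
they use their sample more than once. They train several models or a
representation, and then fit a combination or a final layer on the same data.
\citet{Foster2019} proposed to view such a learner as first computing a
hypothesis set $\cH_S$ from the sample $S$ and then choosing from that set. They
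proved that it generalizes if $\cH_S$ varies slowly with $S$ and has small
complexity.

This leaves open whether the explanation is complete. Could an algorithm be safe
as the first stage of such learners for some entirely different reason? The
known guarantees have three features that make them usable in a first stage.
They persist when the examples are recoded, when several runs are combined, and
when the outputs are passed through a Lipschitz map. We assume only that
generalization persists under these three operations, and deduce that the
algorithm is a combination of the known mechanisms.

\subsection{Contributions of this paper.}

{\bf 1. A relaxed form of hypothesis set stability.}
We ask that a hypothesis set, or a prior, computed after deleting a random block
of $k$ points still approximate the selected hypothesis to accuracy $\e$. A few
points of the block may be exempted from deletion. The size of the set and the
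number of exemptions define a cost $d_k(\e)$ (Section~\ref{sec:def}). Stable
hypothesis sets, compression schemes and algorithms of low mutual information
all have small cost for a suitable $k$.

{\bf 2. A learning bound for two-stage families.}
For hypothesis sets built from $r$ runs and $N$ heads with Lipschitz constant
$\mu$, the expected uniform generalization gap is at most
$2\mu\e+\sqrt{2\Gamma(\e)}$ (Section~\ref{sec:upper}), where
\begin{equation}\label{eq:Gamma}
\Gamma(\e)=\min_{1\le k\le m}\frac{r\,d_k(\e)+\log N}{k}
\end{equation}
and $m$ is the sample size.

{\bf 3. A converse for every algorithm.}
Our main result (Section~\ref{sec:converse}) is that, once $\Gamma(1/\mu)$
exceeds a constant times $\log^3(mr/\delta)$, some hypothesis set of this form
contains, with probability $1-\delta$, a hypothesis with training loss $0$ and
test loss at least $1-\delta$. This holds for each algorithm separately. Thus
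$\Gamma$ locates the transition from generalization to memorization, and no
other method of analysis can certify more than a polylogarithmic factor of
additional reuse.

{\bf 4. Characterizations of existing notions.}
In Section~\ref{sec:app} we show that (a) a deterministic algorithm can be run
arbitrarily many times only if it is close to a uniformly stable one; (b) with
unrestricted heads, the number of runs that a sample supports is $m$ divided by
the conditional mutual information, up to logarithmic factors; and (c) some
algorithms are explained only by block sizes far from both $1$ and $m$, which is
the regime of stable hypothesis sets.

\subsection{Related work on sufficient and necessary conditions.}

Work following \citet{Foster2019} has supplied further sufficient conditions for
data-dependent hypothesis sets \citep{Sachs2023,Dupuis2024,Tuci2025}. For single
hypotheses, the bounds of \citet{Feldman2019} have been sharpened to the optimal
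tail for the class of uniformly stable algorithms
\citep{NguyenCung2026,Dewasurendra2026}. Optimality there means that \emph{some}
stable algorithm attains the bound. It gives no information on the structure of
a given algorithm that generalizes.

Our learning bound, Theorem~\ref{th:upper}, combines known ideas: priors computed
from a random subsample \citep{Negrea2019}, the supersample argument of
\citet{Steinke2020} and its version for random subsets \citep{Harutyunyan2021},
lossy descriptions of a hypothesis \citep{Sefidgaran2022}, PAC-Bayesian sample
compression \citep{Laviolette2007}, and a block size that interpolates between
stability and uniform convergence \citep{Tuci2025}. What is new is the converse.

Several necessary conditions are known. \citet{Shalev2010} showed that every
learnable problem has some stable learner. \citet{Alabdulmohsin2015}
characterized generalization in expectation of one run, for all losses, by the
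dependence of the output on one example, and \citet{Ligett2019} gave a related
characterization for adaptive queries. Generalization of one run under arbitrary
post-processing \citep{Cummings2016} is not closed under composition
\citep{Nissim2018}, so it does not determine how often a sample can be reused.

The closest earlier result is due to \citet{Blanc2025}, who derive differential
privacy from axioms. A key step of theirs, in the tradition of
\citet{Dinur2003}, shows that if an algorithm is not stable in total variation,
then about $m$ runs on randomly recoded data reveal most of the sample. Our
proof uses the same device of random recoding. Their decoder is unrestricted, so
it can also defeat uniformly stable algorithms. Ours must be Lipschitz, and we
determine the number of runs needed for each algorithm.
Section~\ref{sec:cmi} gives a quantitative comparison.

\section{Definitions and Properties}\label{sec:def}

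Fix $m\ge2$ and write $[m]=\{1,\ldots,m\}$. Logarithms are natural. Let $\cZ$ be
a set of examples and $\cW$ a set of hypotheses with a pseudometric $\rho$. The
main example is $\rho(h,h')=\sup_z|L(h,z)-L(h',z)|$ for a loss $L$ with values
in $[0,1]$, but $\rho$ may also be a distance between parameters or between
feature maps. All spaces are assumed countable, and no bound depends on their
size. An \emph{algorithm} $A$ maps a sample $S\in\cZ^m$ to a distribution $A(S)$
on $\cW$ that does not depend on the order of $S$. Shuffling the input enforces
this. When $A$ is deterministic, $A(S)$ also denotes its output. We write $\cA$
for a nonempty class of algorithms, which may have just one member.

\begin{definition}[Hypothesis set stability, \citealp{Foster2019}]\label{def:hss}
An order-invariant family $(\cH_S)_{S\in\cZ^m}$ of subsets of $\cW$ is
\emph{$\beta$-stable} if, whenever $S$ and $S'$ differ in one entry, each element
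of $\cH_S$ is within distance $\beta$ of an element of $\cH_{S'}$.
\end{definition}

We next describe the hypothesis sets that can be built on top of an algorithm.
On $\cW^r$ we use the distance $\rho(\bh,\bh')=\max_j\rho(h_j,h_j')$.

\begin{definition}[Two-stage family]\label{def:family}
An \emph{$(r,N,\mu)$-family over $\cA$} consists of a domain $\cX$, algorithms
$A_1,\ldots,A_r\in\cA$, \emph{views} $\phi_1,\ldots,\phi_r\colon\cX\to\cZ$, and
\emph{heads} $\Psi_1,\ldots,\Psi_N\colon\cW^r\times\cX\to[0,1]$ that are
$\mu$-Lipschitz in their first argument. Given $X\in\cX^m$, draw
$h_j\sim A_j(\phi_j(X))$ independently for $j\in[r]$, where $\phi_j$ acts on each
entry. The resulting set of loss functions is
\[
\cG_X=\{x\mapsto\Psi_b(\bh,x):b\in[N]\}.
\]
With $R$ and $\widehat R_X$ denoting expected and empirical loss, define
\[
\Gap(\cA;r,N,\mu)=\sup\ \E\Big[\max_{g\in\cG_X}R(g)-\widehat R_X(g)\Big],
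\]
where the supremum is over all such families and all distributions on $\cX$, and
the entries of $X$ are i.i.d.
\end{definition}

A view may select features or recode labels. Views and heads are fixed before
the sample is drawn, while the choice among heads is arbitrary. An infinite
class of heads can be replaced by a finite cover in the supremum norm, when it
has one. Weighted bagging, mixtures of optimizers, and Lipschitz predictors on
learned features, which are three of the applications of \citet{Foster2019}, are
of this form.

For $B\subseteq[m]$, let $S_{-B}$ be $S$ with the entries in $B$ deleted. A
\emph{data-dependent prior} assigns a distribution $P_T$ on $\cW$ to each
unordered sample $T$ of size at most $m$. One may think of $P_T$ as uniform on a
hypothesis set $\cH_T$. Let $\varphi(c)=c\log(2em/c)$, with $\varphi(0)=0$. This
is the usual charge for a compression set of size $c$.

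\begin{definition}[Decomposition, stability profile]\label{def:profile}
Let $\cD$ be a distribution on $\cZ$. Draw $S\sim\cD^m$ and $h\sim A(S)$, and let
the \emph{block} $I$ be a uniformly random $k$-subset of $[m]$, independent of
$(S,h)$. A \emph{$(k,\e)$-decomposition} of $(A,\cD)$ consists of a
data-dependent prior $P$ and a randomized rule that, given $(S,h,I)$, selects a
set of \emph{exceptions} $C\subseteq I$ and a \emph{proxy} $\tilde h\in\cW$ with
$\rho(h,\tilde h)\le\e$. Its \emph{cost} is
\[
\E\Big[\KL\big(Q_{S,I,C}\,\big\|\,P_{S_{-(I\setminus C)}}\big)\Big]
+\varphi\big(\E|C|\big),
\]
where $Q_{S,I,C}$ is the conditional law of $\tilde h$ given $(S,I,C)$. The
\emph{stability profile} $d_k(\cA,\e)$ is the supremum, over $A\in\cA$ and $\cD$,
of the infimum of the cost.
\end{definition}

The choice $C=I$, $\tilde h=h$, $P_S=A(S)$ shows that
\begin{equation}\label{eq:trivial}
d_k(\cA,\e)\le k\log(2em).
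\end{equation}
The profile is informative when $d_k\ll k$ for some $k$. The known mechanisms
achieve this as follows. Both lemmas of this section are proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(a)] If $A$ selects from a $\beta$-stable family in which each set has an
$\alpha$-cover of size at most $e^D$, then $d_k(A,k\beta+\alpha)\le D$ for all $k$.
\item[(b)] If the output of $A$ is a fixed function of an unordered subsample of
size at most $c\le m$ and one of $K$ messages, then
$d_m(A,0)\le\varphi(c)+\log K$.
\item[(c)] $d_m(A,0)$ is at most the supremum over $\cD$ of the mutual
information between $S$ and $h$.
\end{enumerate}
\end{lemma}

For deterministic algorithms, the profile has two concrete readings. Let $S^B$
be $S$ with the entries in $B$ redrawn from $\cD$, and define
\begin{align*}
\pi_\e(S,B)&=\Prob\big[\rho(A(S),A(S^B))\le\e\mid S\big],\\
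e_k(A,\e)&=\sup_{\cD}\ \E_{S,I}\ \min_{C\subseteq I}
\Big\{|C|\log2+\log\frac1{\pi_\e(S,I\setminus C)}\Big\}.
\end{align*}

\begin{lemma}\label{lem:det}
Let $A$ be deterministic.
\begin{enumerate}
\item[(a)] Let $d>d_k(A,\e)$ and $\delta\in(0,1)$. For each $\cD$ there are
hypothesis sets $\cH_T$, indexed by unordered samples, with
$\log|\cH_T|\le d/\delta$ and such that, with probability at least $1-\delta$
over $S$ and $I$,
\[
\exists C\subseteq I,\ \exists h'\in\cH_{S_{-(I\setminus C)}}\colon\quad
|C|\le d/\delta\quad\text{and}\quad\rho(A(S),h')\le\e.
\]
\item[(b)] $e_k(A,2\e)\le d_k(A,\e)\le e_k(A,\e)+\varphi\big(e_k(A,\e)/\log2\big)$.
\end{enumerate}
\end{lemma}

Part (a) is hypothesis set stability, required only at the selected hypothesis,
for typical blocks, and up to a few exceptions. Part (b) says that the output
survives the redrawing of most of a block with probability about $e^{-d_k}$,
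where uniform stability would demand probability one.

Some relaxation of Definition~\ref{def:hss} is unavoidable in a converse. Take
$\cZ=\cW=\mathbb N$ with the discrete metric and $A(S)=\min S$. Then
$d_m(A,0)\le\log(2em)$. However, a $\beta$-stable family with $\beta<1$ is
constant in this metric, so it equals $\mathbb N$ if it contains the outputs of $A$.

\section{General learning bound for two-stage families}\label{sec:upper}

A small profile at any one block size controls every family built on $\cA$.

\begin{theorem}\label{th:upper}
For every class $\cA$, all $r,N\ge1$, $\mu,\e\ge0$ and $k\in[m]$,
\[
\Gap(\cA;r,N,\mu)\le2\mu\e+\sqrt{\frac{2\,(r\,d_k(\cA,\e)+\log N)}{k}}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The expected gap can be computed on the random block alone. Replacing every
output by its proxy changes it by at most $2\mu\e$. The proxies and the chosen
head carry at most $r\,d_k+\log N$ nats about which points of the block are
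training points and which are ghost points. Appendix~\ref{app:upper} has the
details.
\end{proof}

The bound is not meant to give the best rate in each special case. Its purpose
is to identify the range of $r$, $N$ and $\mu$ in which the gap is small. We now
show that this range is essentially correct.

\section{Converse for arbitrary algorithms}\label{sec:converse}

\begin{theorem}\label{th:main}
Let $\cA$ be any class of algorithms, and let $r,N\ge1$, $\e>0$ and
$\delta\in(0,\frac12]$. At least one of the following holds.
\begin{enumerate}
\item[(i)] \emph{Memorization.} There is an $(r,N,1/\e)$-family over $\cA$, with
domain $\cX=[\lceil m^2/\delta\rceil]$, such that under the uniform distribution
$\cG_X$ contains the function $x\mapsto1_{x\notin X}$ with probability at least
$1-\delta$.
\item[(ii)] \emph{Decomposition.} There is a block size $k\in[m]$ such that
\[
d_k(\cA,\e)\le c_0\,\frac kr\,\log^3\frac{mr}\delta
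\qquad\text{and}\qquad
\log N\le24\,k\log\frac m\delta .
\]
\end{enumerate}
Here $c_0$ is an absolute constant; the proof gives $c_0=48000$.
\end{theorem}

The full proof is in Appendix~\ref{app:main}. It has three steps. First, we draw
the views at random. If no choice of heads memorizes, then a non-negligible part
of the probability mass can be matched into \emph{collisions}, that is, pairs of
different samples on which all $r$ outputs are $\e$-close. The $N$ heads are used
to exclude collisions between samples that differ in few points. Second, suppose
that the colliding samples differ in $t$ points. Naming the second sample takes
$O(t\log(m/\delta))$ nats, and this amount is shared among $r$ independent
views. In a typical view, therefore, the collision is within relative entropy
$\widetilde O(t/r)$ of a random redrawing of $t$ points. The output on the second
sample is then a proxy that says little about the $t$ points it has not seen.

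The third step is the most delicate. The $t$ changed positions depend on the
sample, whereas the block must be independent of it, since all runs have to share
one block. Correcting this through Pinsker's inequality would lose a square root
in $r$. Instead we show that an exactly uniform block, of size proportional to
$t$, can be placed \emph{inside} the changed positions with only
$\widetilde O(t/r)$ exceptions. The resulting prior is explicit: it discards some
more points at random, refills the sample with fresh points, and runs the
algorithm.

The function in case (i) has empirical loss $0$ and expected loss at least
$1-\delta$, so in that case the expected gap is at least
$(1-\delta)^2-\delta\ge1-3\delta$. The two theorems thus give the following
characterization.

\begin{corollary}\label{cor:char}
Define $\Gamma$ by \eqref{eq:Gamma} with $d_k(\e)=d_k(\cA,\e)$. For $\mu>0$,
$\eta>0$ and $\delta\in(0,\frac12]$,
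\begin{align*}
\Gamma\big(\eta/(4\mu)\big)\le\eta^2/8
&\quad\Longrightarrow\quad\Gap(\cA;r,N,\mu)\le\eta,\\
\Gamma(1/\mu)\ge2c_0\log^3(mr/\delta)
&\quad\Longrightarrow\quad\Gap(\cA;r,N,\mu)\ge1-3\delta.
\end{align*}
\end{corollary}

As in characterizations by scale-sensitive dimensions, the two directions use
accuracies that differ by a factor depending on the target gap. The next
consequence does not mention the profile. It says that a very weak guarantee,
however it was obtained, implies a strong one for somewhat smaller families.

\begin{corollary}\label{cor:boost}
Suppose that $\Gap(\cA;r,N,\mu)\le\frac12$ with $N\ge2$ and $\mu>0$, and let
$\lambda=\log(8mr)$. Then, for all $r',N'\ge1$ and $\mu'\ge0$,
\[
\Gap(\cA;r',N',\mu')\le\frac{2\mu'}\mu
+\sqrt{2c_0\lambda^3\,\frac{r'}r+48\lambda\,\frac{\log N'}{\log N}}.
\]
\end{corollary}

\begin{proof}
With $\e=1/\mu$ and $\delta=\frac18$, case (i) of Theorem~\ref{th:main} would
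give a gap of at least $\frac58$. So case (ii) holds, and we apply
Theorem~\ref{th:upper} with the block size it provides.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Unlimited ensembles and uniform stability}

Any number of uniformly stable models can be combined by a Lipschitz head without
loss of stability. Among deterministic algorithms, essentially no others can be
combined without limit.

\begin{corollary}\label{cor:us}
Let $A$ be deterministic and $\rho(h,h')=\sup_z|L(h,z)-L(h',z)|$. Suppose that, for
some $N\ge2$ and $\e>0$, we have $\Gap(A;r,N,1/\e)\le\frac12$ for every $r$. Then
there is a function $\widetilde L\colon\cZ^m\times\cZ\to[0,1]$ with
$|\widetilde L(S,z)-L(A(S),z)|\le2\e$ for all $S$ and $z$, which changes by at most
\[
\frac{48\,\e\log(8m)}{\log N}
\]
when one entry of $S$ is replaced.
\end{corollary}

\begin{proof}
Case (ii) of Theorem~\ref{th:main} holds with $\delta=\frac18$ for every $r$. Some
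$k\ge\log N/(24\log(8m))$ occurs for infinitely many $r$, so $d_k(A,\e)=0$. By
Lemma~\ref{lem:det}(b), $e_k(A,2\e)=0$. Taking $\cD$ with full support, we find
that $\rho(A(S),A(S'))\le2\e$ whenever the Hamming distance $\dist(S,S')$ is at
most $k$. Hence $\rho(A(S),A(S'))\le\beta\dist(S,S')+2\e$ for all $S,S'$, where
$\beta=2\e/k$. Following \citet{McShane1934}, set
\[
\widetilde L(S,z)=\inf_{S'}\big\{L(A(S'),z)+\beta\dist(S,S')\big\}.
\]
This function is nonnegative and $\beta$-Lipschitz in $S$, and it lies between
$L(A(S),z)-2\e$ and $L(A(S),z)$.
\end{proof}

Conversely, suppose that the loss of $A$ is within $\alpha$ of a function with
uniform stability $\beta$. Then $e_k(A,k\beta+2\alpha)=0$, and
Lemma~\ref{lem:det}(b) and Theorem~\ref{th:upper} bound the gap by
$2\mu(k\beta+2\alpha)+\sqrt{(2\log N)/k}$ for all $k$ and $r$.

\subsection{Unrestricted heads and conditional mutual information}\label{sec:cmi}

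Let $\rho$ be the discrete metric, so that every head is $1$-Lipschitz. Draw $m$
pairs of independent examples, denoted by $U$, and let a uniform
$\sigma\in\{0,1\}^m$ choose one example from each pair to form $S$. The
\emph{conditional mutual information} $\CMI(A)$ is the supremum over $\cD$ of the
mutual information $\MI(\sigma;h\mid U)$, where $h\sim A(S)$. The generalization
and composition theorems of \citet{Steinke2020} give
\[
\Gap(A;r,1,1)\le\sqrt{2r\CMI(A)/m}.
\]
We show that this bound identifies the right number of runs for every algorithm.

\begin{corollary}\label{cor:cmi}
Let $\delta\in(0,\frac12]$. If $r\CMI(A)>2c_0\,m\log^3(mr/\delta)$, then there
are $r$ views of $[\lceil m^2/\delta\rceil]$ such that the $r$ outputs of $A$
determine the set of points of a uniform sample exactly, with probability at
least $1-\delta$.
\end{corollary}

\begin{proof}
Cover $[m]$ by $\lceil m/k\rceil$ blocks $I_l$ of size $k$. Since the bits of
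$\sigma$ are independent given $U$, the chain rule gives
\[
\MI(\sigma;h\mid U)\le\sum_l\MI(\sigma_{I_l};h\mid U,\sigma_{-I_l}).
\]
By symmetry, each term equals its value for a random block. At accuracy
$\e=\frac12$ the proxy is $h$ itself, so inequality \eqref{eq:blockinfo} of
Appendix~\ref{app:upper} bounds each term by $d_k(A,\frac12)$. Thus
$d_k(A,\frac12)\ge k\CMI(A)/(2m)$ for every $k$. This excludes case (ii) of
Theorem~\ref{th:main} with $N=1$, and the head of case (i) recovers the sample.
\end{proof}

If the output distributions on two independent samples are at expected total
variation distance $\tau$, then $\CMI(A)\ge\tau^2/2$ by the triangle inequality
and Pinsker's inequality. For constant $\tau$, Corollary~\ref{cor:cmi} thus needs
$\widetilde O(m)$ runs, as does the attack of \citet{Blanc2025}. For more
informative algorithms it needs fewer by a factor of $\CMI(A)$, which can be of
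order $m$.

\subsection{Stable hypothesis sets and intermediate block sizes}

We finally show that the minimum over $k$ in \eqref{eq:Gamma} is needed. Fix
integers $1\le D\le k_0\le m/4$ and let $\cZ=[2^{D+1}m^2]$. A hypothesis is a pair
$(T,c)$, where $T$ is an unordered sample of size $m$ and $c$ is a residue modulo
$2^D$. With $\dist(T,T')$ the least number of replacements that turn $T$ into
$T'$, let
\[
\rho\big((T,c),(T',c')\big)=\min\Big\{1,\ \frac{\dist(T,T')}{4k_0}+1_{c\ne c'}\Big\},
\qquad
A(S)=\Big(S,\ \sum_{i}z_i\bmod2^D\Big).
\]
This algorithm selects from the $\frac1{4k_0}$-stable family
$\cH_S=\{(S,c)\}_c$, whose sets have size $2^D$.

\begin{proposition}\label{prop:scales}
For all $k\in[m]$, we have $d_k(A,\frac k{4k_0})\le D\log2$ and
\[
d_k(A,\tfrac14)\ge(\log2)\max\big\{\min\{k,D\},\ k-2k_0\big\}.
\]
\end{proposition}

\begin{proof}
The upper bound is Lemma~\ref{lem:known}(a). For the lower bound, let $\cD$ be
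uniform and redraw a set $B$ of $u\ge1$ entries. For the two outputs to be within
distance $\frac12$, the residues must agree, which has probability $2^{-D}$. In
addition, at least $u-2k_0$ of the new points must occur in $S$. For $u>2k_0$, a
union bound shows that this has probability at most
$(m^2/|\cZ|)^{u-2k_0}\le2^{-(u-2k_0)}$. Hence
$\pi_{1/2}(S,B)\le2^{-\max\{D,\,u-2k_0\}}$. Now apply Lemma~\ref{lem:det}(b) with
$u=k-|C|$, noting that the choice $C=I$ contributes $k\log 2$.
\end{proof}

At accuracy $\frac14$, the ratio $d_k/k$ is therefore at least $\frac12\log2$ for
$k\le2D$ and for $k\ge4k_0$. Its minimum is of order $D/k_0$, and this order is
attained at $k=k_0$. By Theorem~\ref{th:upper},
\[
\Gap(A;r,1,4)\le\min_{k\in[m]}\Big\{\frac{2k}{k_0}+\sqrt{\frac{2rD\log2}k}\Big\},
\]
which is small when $r\ll k_0/D$. By Theorem~\ref{th:main},
$\widetilde O(k_0/D)$ runs suffice to memorize. When $D\ll k_0\ll m$, neither
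$k=1$ nor $k=m$ certifies even one run. Observe also that the first component of
$A$, taken alone, can be run any number of times, and the second can be run about
$m/D$ times. The pair is far less reusable than either, because its components
call for different block sizes.

\section{Conclusion}

An algorithm that remains safe under recoding, repeated runs and Lipschitz heads
must admit a two-stage description. The first stage ignores all but a few points
of a random block, and the second selects using little information about that
block. The cost of the best such description determines, up to a cubic
logarithmic factor, how much reuse the algorithm permits. In this sense the
framework of \citet{Foster2019}, once averaged and combined with sample
compression, is complete.

The result has limits. It concerns the worst case over distributions, views and
heads, so a particular learner may generalize on particular data beyond the
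threshold. The prior may depend on the distribution, and the memorizing heads
need not be efficiently computable. We do not know the optimal logarithmic
factor, and we do not treat views chosen in response to earlier outputs.

\begin{thebibliography}{99}\small

\bibitem[Alabdulmohsin(2015)]{Alabdulmohsin2015}
I.~Alabdulmohsin. Algorithmic stability and uniform generalization.
\emph{NeurIPS}, 2015.

\bibitem[Blanc et~al.(2025)]{Blanc2025}
G.~Blanc, W.~Pires, and T.~Pitassi. Differential privacy from axioms.
arXiv:2511.21876, 2025.

\bibitem[Bousquet and Elisseeff(2002)]{Bousquet2002}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.

\bibitem[Cummings et~al.(2016)]{Cummings2016}
R.~Cummings, K.~Ligett, K.~Nissim, A.~Roth, and Z.~S. Wu. Adaptive learning with
robust generalization guarantees. \emph{COLT}, 2016.

\bibitem[Dewasurendra(2026)]{Dewasurendra2026}
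P.~Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

\bibitem[Dinur and Nissim(2003)]{Dinur2003}
I.~Dinur and K.~Nissim. Revealing information while preserving privacy.
\emph{PODS}, 2003.

\bibitem[Dupuis et~al.(2024)]{Dupuis2024}
B.~Dupuis, P.~Viallard, G.~Deligiannidis, and U.~\c{S}im\c{s}ekli. Uniform
generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory
on random sets. arXiv:2404.17442, 2024.

\bibitem[Feldman and Vondr\'ak(2019)]{Feldman2019}
V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly
stable algorithms with nearly optimal rate. \emph{COLT}, 2019.

\bibitem[Foster et~al.(2019)]{Foster2019}
D.~J. Foster, S.~Greenberg, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan.
Hypothesis set stability and generalization. \emph{NeurIPS}, 2019.
arXiv:1904.04755.

\bibitem[Harutyunyan et~al.(2021)]{Harutyunyan2021}
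H.~Harutyunyan, M.~Raginsky, G.~Ver Steeg, and A.~Galstyan. Information-theoretic
generalization bounds for black-box learning algorithms. \emph{NeurIPS}, 2021.

\bibitem[Laviolette and Marchand(2007)]{Laviolette2007}
F.~Laviolette and M.~Marchand. PAC-Bayes risk bounds for stochastic averages and
majority votes of sample-compressed classifiers. \emph{JMLR}, 8, 2007.

\bibitem[Ligett and Shenfeld(2019)]{Ligett2019}
K.~Ligett and M.~Shenfeld. A necessary and sufficient stability notion for
adaptive generalization. \emph{NeurIPS}, 2019.

\bibitem[Littlestone and Warmuth(1986)]{Littlestone1986}
N.~Littlestone and M.~Warmuth. Relating data compression and learnability.
Manuscript, 1986.

\bibitem[McShane(1934)]{McShane1934}
E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.},
40, 1934.

\bibitem[Negrea et~al.(2019)]{Negrea2019}
J.~Negrea, M.~Haghifam, G.~K. Dziugaite, A.~Khisti, and D.~M. Roy.
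Information-theoretic generalization bounds for SGLD via data-dependent
estimates. \emph{NeurIPS}, 2019.

\bibitem[Nguyen-Cung and Nguyen(2026)]{NguyenCung2026}
T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization
bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem[Nissim et~al.(2018)]{Nissim2018}
K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. The limits of
post-selection generalization. \emph{NeurIPS}, 2018.

\bibitem[Nummelin(1978)]{Nummelin1978}
E.~Nummelin. A splitting technique for Harris recurrent Markov chains.
\emph{Z. Wahrsch. Verw. Gebiete}, 43, 1978.

\bibitem[Raz(1998)]{Raz1998}
R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27, 1998.

\bibitem[Sachs et~al.(2023)]{Sachs2023}
S.~Sachs, T.~van Erven, L.~Hodgkinson, R.~Khanna, and U.~\c{S}im\c{s}ekli.
Generalization guarantees via algorithm-dependent Rademacher complexity.
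\emph{COLT}, 2023.

\bibitem[Sefidgaran et~al.(2022)]{Sefidgaran2022}
M.~Sefidgaran, A.~Gohari, G.~Richard, and U.~\c{S}im\c{s}ekli. Rate-distortion
theoretic generalization bounds for stochastic learning algorithms.
\emph{COLT}, 2022.

\bibitem[Shalev-Shwartz et~al.(2010)]{Shalev2010}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability,
stability and uniform convergence. \emph{JMLR}, 11, 2010.

\bibitem[Steinke and Zakynthinou(2020)]{Steinke2020}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional
mutual information. \emph{COLT}, 2020.

\bibitem[Tuci et~al.(2025)]{Tuci2025}
M.~Tuci, L.~Bastian, B.~Dupuis, N.~Navab, T.~Birdal, and U.~\c{S}im\c{s}ekli.
Stability, complexity and data-dependent worst-case generalization bounds.
arXiv:2507.06775, 2025.

\bibitem[Vapnik(1998)]{Vapnik1998}
V.~Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

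\bibitem[Xu and Raginsky(2017)]{Xu2017}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization
capability of learning algorithms. \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{Background on relative entropy}\label{app:facts}

We write $\Ent$ for entropy, $\MI$ for mutual information, and $\kl(p\|\theta)$ for
the relative entropy between Bernoulli laws. Subscripts on a joint law denote
marginal and conditional laws. Besides convexity, the chain rule and data
processing, we use the following standard facts.

\begin{enumerate}
\item[(F1)] If $\nu\le Ku$ pointwise, then $\KL(\nu\|u)\le\log K$. If $u$ is a
product of laws $u_j$, then $\sum_j\KL(\nu_j\|u_j)\le\KL(\nu\|u)$, where the
$\nu_j$ are the marginals of $\nu$.
\item[(F2)] For any laws $P_V$ depending only on $V$,
$\MI(Y;W\mid V)\le\E\KL(\mathrm{law}(W\mid Y,V)\,\|\,P_V)$. In particular, if
$W_1,\ldots,W_r$ are independent given $(Y,V)$, then
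$\MI(Y;W_1,\ldots,W_r\mid V)\le\sum_j\MI(Y;W_j\mid V)$.
\item[(F3)] A random set $C\subseteq[m]$ with $\E|C|=c$ has
$\Ent(C)\le c\log(em/c)$, that is, $\Ent(C)+c\log2\le\varphi(c)$. On $[0,m]$, the
function $\varphi$ is increasing and $\varphi(c)\ge c$.
\item[(F4)] \citep[Lemma~1]{Xu2017} If $\E e^{sf(Y,w)}\le e^{s^2/(2k)}$ for all
real $s$ and each fixed $w$, then $\E f(Y,W)\le\sqrt{2\MI(Y;W)/k}$.
\end{enumerate}

Given $A$, $\cD$ and a sample $T$ of size at most $m$, let $\bar A_T$ be the law
of the output of $A$ when $T$ is completed to size $m$ with independent draws
from $\cD$.

\section{Proofs of Lemmas~\ref{lem:known} and~\ref{lem:det}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
(a) Let $T^+$ be $T$ padded to size $m$ with copies of a fixed example, and let
$P_T$ be uniform on an $\alpha$-cover of $\cH_{T^+}$ of size at most $e^D$. Take
$C=\emptyset$ and $T=S_{-I}$. Applying stability $k$ times shows that the cover
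contains a point $\tilde h$ within $k\beta+\alpha$ of $h$. Every law on the cover
has relative entropy at most $D$ with respect to $P_T$.

(b) Here $I=[m]$. Let $C$ index the compression set, let $\tilde h=h$, and let
$P_T$ be the law of the reconstruction from $T$ and a uniform message.

(c) Take $C=\emptyset$ and $\tilde h=h$, and let the prior on the empty sample be
the marginal law of $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Fix $\cD$ and a decomposition of finite cost. Let $a(S,B)$ be the mass that
$P_{S_{-B}}$ gives to the closed $\e$-ball around $A(S)$. Since $Q_{S,I,C}$ is
supported on that ball,
\begin{equation}\label{eq:ball}
\log\frac1{a(S,I\setminus C)}\le\KL\big(Q_{S,I,C}\,\|\,P_{S_{-(I\setminus C)}}\big).
\end{equation}

(a) Choose the decomposition to have cost at most $d$. For each $T$, draw an
infinite i.i.d.\ list from $P_T$. Let $n$ be the first position, in the list of
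$S_{-(I\setminus C)}$, of a hypothesis within $\e$ of $A(S)$. Given $(S,I,C)$, the
mean of $n$ is $1/a(S,I\setminus C)$. Jensen's inequality, \eqref{eq:ball} and
(F3) give $\E[\log n+|C|]\le d$. Fix lists for which this inequality holds, let
$\cH_T$ consist of the first $\lfloor e^{d/\delta}\rfloor$ entries of the list of
$T$, and apply Markov's inequality.

(b) Fix a set $B$ and condition on $S_{-B}$. For $w\in\cW$, let $E_w$ be the event
$\rho(A(S),w)\le\e$. On $E_w$, the triangle inequality gives
$\pi_{2\e}(S,B)\ge\Prob[E_w]$, so $\E[1_{E_w}/\pi_{2\e}(S,B)]\le1$. Averaging over
$w\sim P_{S_{-B}}$ and over $S_{-B}$ yields $\E_S[a(S,B)/\pi_{2\e}(S,B)]\le1$.
Let $p$ be the marginal law of $C$. Since $I$ is independent of $S$,
\[
\E\Big[p(C)\,\frac{a(S,I\setminus C)}{\pi_{2\e}(S,I\setminus C)}\Big]
\le\sum_{C'\subseteq[m]}p(C')\,
\E\Big[\frac{a(S,I\setminus C')}{\pi_{2\e}(S,I\setminus C')}\Big]\le1.
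\]
By Jensen's inequality,
\[
\E\log\frac1{\pi_{2\e}(S,I\setminus C)}\le\E\log\frac1{a(S,I\setminus C)}+\Ent(C).
\]
Adding $\E|C|\log2$ and using \eqref{eq:ball} and (F3) proves the first inequality.

For the second, let $C$ attain the minimum in the definition of $e_k(A,\e)$. Take
$P_T=\bar A_T$, and draw $\tilde h$ from the prior conditioned on the $\e$-ball
around $A(S)$. The relative entropy is then $\log(1/\pi_\e(S,I\setminus C))$, and
$\E|C|\le e_k(A,\e)/\log2\le k$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Fix a family, a distribution on $\cX$, and $d>d_k(\cA,\e)$. Let $U$ consist of $m$
pairs of independent examples, and let a uniform $\sigma\in\{0,1\}^m$ split it
into the sample $X=(x_i)$ and a ghost sample $X'=(x_i')$. Draw one block $I$
independently. Each $S_j=\phi_j(X)$ is i.i.d.\ from some distribution $\cD_j$.
Fix a $(k,\e)$-decomposition of $(A_j,\cD_j)$ of cost at most $d$. Given
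$(U,\sigma,I)$, generate the triples $(h_j,C_j,\tilde h_j)$ from $(S_j,I)$,
independently for different $j$.

Let $b$ be the first index of a head with the largest gap. It is a function of
$(X,\bh)$. Since $(X,\bh)$, $X'$ and $I$ are independent,
\begin{align*}
\E\Big[\max_{g\in\cG_X}R(g)-\widehat R_X(g)\Big]
&=\E\Big[\frac1k\sum_{i\in I}\big(\Psi_b(\bh,x_i')-\Psi_b(\bh,x_i)\big)\Big]\\
&\le2\mu\e+
\E\Big[\frac1k\sum_{i\in I}\big(\Psi_b(\tilde\bh,x_i')-\Psi_b(\tilde\bh,x_i)\big)\Big].
\end{align*}
Condition on $V=(U,I,\sigma_{-I})$. For a fixed value of $(b,\tilde\bh)$, the last
average is a mean of $k$ independent symmetric variables in $[-1,1]$. By (F4) and
Jensen's inequality, its expectation is at most
$\sqrt{2\MI(\sigma_I;b,\tilde\bh\mid V)/k}$. By (F2),
\[
\MI(\sigma_I;b,\tilde\bh\mid V)\le\log N+\sum_{j=1}^r\MI(\sigma_I;\tilde h_j\mid V).
\]
The variables $(V,C_j,\sigma_{C_j})$ determine the subsample on which the $j$th
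prior is evaluated. Given these variables and $\sigma_I$, the law of $\tilde h_j$
is $Q_{S_j,I,C_j}$. Thus, by (F2) and (F3),
\begin{equation}\label{eq:blockinfo}
\MI(\sigma_I;\tilde h_j\mid V)
\le\Ent(C_j,\sigma_{C_j})+\MI(\sigma_I;\tilde h_j\mid V,C_j,\sigma_{C_j})\le d.
\end{equation}
Letting $d$ decrease to $d_k(\cA,\e)$ completes the proof. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We begin with the third step of the outline, which turns an approximate
redrawing into a decomposition. Section~\ref{app:collisions} then produces the
approximate redrawing.

\subsection{Splitting a distribution}

The following lemma extracts from $\nu$ a piece that is exactly proportional to a
nearby law $u$, outside a small set. The construction is splitting by
minorization, as in \citet{Nummelin1978}. What matters here is that both errors
are \emph{linear} in the relative entropy.

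\begin{lemma}\label{lem:split}
Let $\nu$ have density $f$ with respect to $u$, and let $\theta\in(0,\frac12]$. Set
$p=\theta/f$ on $\{f\ge\theta\}$ and $p=0$ elsewhere. Then
\[
u(f<\theta)\le8\,\KL(\nu\|u)
\qquad\text{and}\qquad
\E_{x\sim\nu}\kl(p(x)\|\theta)\le4\,\KL(\nu\|u).
\]
\end{lemma}

\begin{proof}
We have $\KL(\nu\|u)=\E_u\psi(f)$, where, by Taylor's theorem,
\[
\psi(f)=f\log f-f+1\ge\frac{(f-1)^2}{2\max\{1,f\}}.
\]
On $\{f<\theta\}$ this is at least $\frac18$, which gives the first bound. Next,
\[
\kl(p\|\theta)\le\frac{(p-\theta)^2}{\theta(1-\theta)}\le\frac{2(p-\theta)^2}\theta.
\]
If $f<\theta$, then $f\,\kl(p\|\theta)\le2\theta f\le\frac12\le4\psi(f)$. If
$f\ge\theta$, then $\theta/f\le1/\max\{1,f\}$, so
$f\,\kl(p\|\theta)\le2\theta(f-1)^2/f\le4\psi(f)$. Integrate with respect to $u$.
\end{proof}

\subsection{From an approximate redrawing to a decomposition}

Fix $A$, $\cD$ and $t\in[m]$. Let $\Pi$ be the law of $(S,h)$ with $S\sim\cD^m$ and
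$h\sim A(S)$. Let $\mathrm{unif}$ be the uniform law on $t$-subsets of $[m]$. Let
$\Theta$ be the law of $(S,J,h')$ in which $S\sim\cD^m$ and $J\sim\mathrm{unif}$ are
independent and $h'\sim\bar A_{S_{-J}}$.

\begin{lemma}\label{lem:rebalance}
Let $0<\gamma\le\frac1{56}$. Suppose that $(S,h,J,h')$ has a law $\Lambda$ under
which $|J|=t$, $\rho(h,h')\le\e$, and
\begin{equation}\label{eq:abc}
\KL(\Lambda_{S,h}\|\Pi)\le\gamma,\qquad
\E_\Lambda\KL(\Lambda_{J\mid S,h}\|\mathrm{unif})\le t\gamma,\qquad
\KL(\Lambda_{S,J,h'}\|\Theta)\le t\gamma.
\end{equation}
Then, for every $1\le k\le\lfloor t/4\rfloor+1$, the pair $(A,\cD)$ has a
$(k,\e)$-decomposition of cost at most $200\,t\gamma\log(m/\gamma)$.
\end{lemma}

\begin{proof}
We extend $\Lambda$ and $\Theta$ by further random variables, keeping their
names. Each new variable is drawn with fresh coins.

\medskip\noindent\emph{Step 1: correcting the law of $(S,h)$.}
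Apply Lemma~\ref{lem:split} with $\nu=\Lambda_{S,h}$, $u=\Pi$ and $\theta=\frac12$.
Let $G=\{f\ge\frac12\}$, and draw a bit $\xi$ that equals $1$ with probability
$p(S,h)$. Then
\begin{equation}\label{eq:xi}
\Lambda(S,h,\xi=1)=\tfrac12\Pi(S,h)\,1_G(S,h),\qquad
\Pi(G^c)\le8\gamma,\qquad
\E_\Lambda\kl\big(p(S,h)\,\|\,\tfrac12\big)\le4\gamma.
\end{equation}

\medskip\noindent\emph{Step 2: an independent block that lies mostly inside $J$.}
Put $J$ in uniformly random order $(j_1,\ldots,j_t)$, and write
$J_{<s}=\{j_1,\ldots,j_{s-1}\}$. Let $\nu_s$ be the law of $j_s$ given
$(S,h,j_1,\ldots,j_{s-1})$, and let $u_s$ be uniform on $[m]\setminus J_{<s}$. By
the chain rule and \eqref{eq:abc},
\begin{equation}\label{eq:chain}
\sum_{s=1}^t\E_\Lambda\KL(\nu_s\|u_s)\le t\gamma.
\end{equation}
Let $q$ be the law on $[m]\cup\{*\}$ with $q(*)=\frac12$ and $q(i)=\frac1{2m}$ for
$i\in[m]$. Define
\[
\theta_s=\frac{m-s+1}{2m},\qquad
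O_s=\{*\}\cup J_{<s},\qquad
E_s=\Big\{i\in[m]\setminus J_{<s}:\nu_s(i)<\frac1{2m}\Big\}.
\]
Then $q(O_s)=1-\theta_s$. In Lemma~\ref{lem:split} applied to
$(\nu_s,u_s,\theta_s)$, the set $\{f<\theta_s\}$ is $E_s$. The function $p$ of that
lemma, which we call $p_s$, vanishes on $E_s$ and equals $1/(2m\nu_s(i))$ at the
other points $i\notin J_{<s}$.

With probability $p_s(j_s)$, \emph{accept} and set $\omega_s=j_s$. Otherwise, draw
$\omega_s$ from $q$ conditioned on $O_s\cup E_s$. Given $(S,h,j_1,\ldots,j_{s-1})$,
each $i\notin O_s\cup E_s$ is produced with probability $\nu_s(i)p_s(i)=q(i)$, and
the remaining mass is distributed in proportion to $q$. So $\omega_s$ has
conditional law $q$. This remains true if we also condition on $\xi$ and
$\omega_1,\ldots,\omega_{s-1}$, because these were generated from
$(S,h,j_1,\ldots,j_{s-1})$ with separate coins. Therefore
$\omega=(\omega_1,\ldots,\omega_t)$ has law $q^t$ and is independent of $(S,h,\xi)$.

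Let $I_0=\{\omega_1,\ldots,\omega_t\}\cap[m]$. An element of $I_0\setminus J$ arises
only when $\omega_s\in E_s$. Since $q(E_s)=\theta_su_s(E_s)\le4\KL(\nu_s\|u_s)$,
inequality \eqref{eq:chain} gives
\begin{equation}\label{eq:exceptions}
\E_\Lambda|I_0\setminus J|\le\sum_s\Lambda(\omega_s\in E_s)\le4t\gamma.
\end{equation}
Also, $|I_0|\le t$ and
\[
\E_\Lambda|I_0|=m\Big(1-\Big(1-\frac1{2m}\Big)^t\Big)
\ge\frac t2-\frac{t^2}{8m}\ge\frac{3t}8.
\]
It follows that $|I_0|>t/4$, and hence $|I_0|\ge k$, with probability at least
$\frac16$.

Let $F$ be the event that $\xi=1$ and $|I_0|\ge k$. On $F$, let $I$ be a uniform
$k$-subset of $I_0$ and let $C=I\setminus J$. Off $F$, set $I=C=\emptyset$. By
\eqref{eq:xi} and the independence of $\omega$,
\begin{equation}\label{eq:F}
\Lambda(F)\ge\Pi(G)/12.
\end{equation}
Moreover, given $F$, the pair $(S,h)$ has law $\Pi(\cdot\mid G)$, and $I$ is a
uniform $k$-subset of $[m]$ independent of it.

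\medskip\noindent\emph{Step 3: the new variables reveal little.}
Extend $\Theta$ as follows. Order $J$ uniformly at random, and let $\xi$ be an
independent fair bit. Given the ordered set $J$, draw the $\omega_s$ independently:
\begin{itemize}
\item with probability $(1-\gamma)\theta_s$, accept and set $\omega_s=j_s$;
\item with probability $(1-\gamma)(1-\theta_s)$, draw $\omega_s$ from $q$
conditioned on $O_s$;
\item with probability $\gamma$, draw $\omega_s$ uniformly from $[m]$.
\end{itemize}
Define $F$, $I$ and $C$ by the same rules as under $\Lambda$.

Fix $S$, $h$ and the ordered set $J$. We compare the two laws of the pair formed by
$\omega_s$ and the indicator of acceptance. Write $p=p_s(j_s)$. Acceptance has
probability $p$ under $\Lambda$ and $(1-\gamma)\theta_s$ under $\Theta$.
Non-acceptance with $\omega_s=x$ has probability at most
$(1-p)q(x)/(1-\theta_s)$ under $\Lambda$, and it requires $x\in O_s\cup E_s$. Under
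$\Theta$, it has probability at least $(1-\gamma)q(x)$ if $x\in O_s$, and at least
$\gamma(1-\gamma)q(x)$ if $x\in E_s$. The relative entropy between the two laws of
$\omega_s$ is therefore at most
\[
\kl(p\|\theta_s)+\log\frac1{1-\gamma}
+\Lambda(\omega_s\in E_s\mid S,h,j_1,\ldots,j_t)\log\frac1\gamma.
\]

Let $K=\KL(\Lambda_{S,J,h',\xi,\omega}\,\|\,\Theta_{S,J,h',\xi,\omega})$, with $J$
ordered. Under $\Lambda$, the variables $h',\xi,\omega_1,\ldots,\omega_t$ are
independent given $S$, $h$ and the ordered set $J$. By the chain rule and
convexity, and then by \eqref{eq:abc}--\eqref{eq:exceptions} and
Lemma~\ref{lem:split},
\begin{align}
K&\le\KL(\Lambda_{S,J,h'}\|\Theta_{S,J,h'})
+\E_\Lambda\KL(\Lambda_{\xi,\omega\mid S,h,J}\,\|\,\Theta_{\xi,\omega\mid J})\notag\\
&\le t\gamma+4\gamma+4t\gamma+2t\gamma+4t\gamma\log\frac1\gamma
\ \le\ 7t\gamma\log\frac1\gamma.\label{eq:K}
\end{align}
Here we used $\log\frac1{1-\gamma}\le2\gamma$ and $\log\frac1\gamma\ge4$.

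\medskip\noindent\emph{Step 4: the decomposition.}
For $|T|=m$, set $P_T=A(T)$. For $m-t\le|T|<m$, let $P_T$ be the average of
$\bar A_{T'}$ over all choices of $m-t$ entries $T'$ of $T$. Other sizes will not
occur.

The rule is given $(S,h)\sim\Pi$ and an independent uniform block $I$. If
$(S,h)\in G$, it draws $(C,h')$ from $\Lambda(\cdot\mid S,h,I,F)$. Otherwise it sets
$C=I$. It outputs $\tilde h=h$ if $C=I$, and $\tilde h=h'$ if $C\ne I$. Thus
$\rho(h,\tilde h)\le\e$. By Step~2, the law of $(S,h,I,C,h')$ restricted to $G$ is
$\Pi(G)\Lambda(\cdot\mid F)$, which is at most $12\,\Lambda(\cdot\cap F)$ by
\eqref{eq:F}. Hence, by \eqref{eq:xi} and \eqref{eq:exceptions},
\[
c:=\E|C|\le48t\gamma+8\gamma k\le56t\gamma\le m,
\qquad
\varphi(c)\le56t\gamma\log\frac m\gamma.
\]

Consider first the event $C=I$, on which the proxy is $h$ and the prior is $A(S)$.
Its contribution to the expected relative entropy is at most
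\[
\E\KL\big(\mathrm{law}(h\mid S,I,C)\,\|\,A(S)\big)=\MI(h;C\mid S,I)
\le\Ent(C)\le\varphi(c).
\]

Now let $C\ne I$ and $B=I\setminus C$. This case occurs only on $G$, so
$Q_{S,I,C}=\Lambda_{h'\mid S,I,C,F}$. Under $\Theta$, the law of $(\xi,\omega,J,I)$
is independent of $S$ and invariant under permutations of $[m]$. Hence, given
$(S,I,C)$ and $F$, the set $J$ is uniform among the $t$-sets that contain $B$ and
avoid $C$. Among all $t$-sets containing $B$, these form a fraction
\[
\binom{m-t}{|C|}\Big/\binom{m-|B|}{|C|}\ge m^{-|C|}.
\]
Since $P_{S_{-B}}$ is the average of $\bar A_{S_{-J}}$ over all $t$-sets
$J\supseteq B$, we obtain
$\Theta_{h'\mid S,I,C,F}\le m^{|C|}P_{S_{-B}}$ pointwise. Therefore
\[
\KL(Q_{S,I,C}\,\|\,P_{S_{-B}})
\le\KL(\Lambda_{h'\mid S,I,C,F}\,\|\,\Theta_{h'\mid S,I,C,F})+|C|\log m.
\]
By data processing, the relative entropy between the laws of $(S,1_F,I,C,h')$
under $\Lambda$ and $\Theta$ is at most $K$. By the chain rule, the
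$\Lambda$-integral over $F$ of the first term on the right is then at most $K$. So
the event $C\ne I$ contributes at most $12K+c\log m$.

By \eqref{eq:K}, the total cost is at most
\[
12K+c\log m+2\varphi(c)
\le t\gamma\Big(84\log\frac1\gamma+56\log m+112\log\frac m\gamma\Big)
\le200\,t\gamma\log\frac m\gamma.\qedhere
\]
\end{proof}

\subsection{Memorization or collisions}\label{app:collisions}

We now assume that case (i) of Theorem~\ref{th:main} fails and prove case (ii).
Let $M=\lceil m^2/\delta\rceil$ and $\lambda=\log(mr/\delta)>1$. Note that
$M\ge2m$ and $\log(mM)\le3\log(m/\delta)$.

\medskip\noindent\emph{Step 1: random views.}
Call the powers of two in $[m]$ \emph{scales}. There are
$\ell\le\log_2(2m)\le\frac32\lambda$ of them. For each scale $k$, choose
$A^{(k)}\in\cA$ and $\cD^{(k)}$ such that every $(k,\e)$-decomposition of this pair
costs at least $d_k(\cA,\e)/2$. This is possible because the profile is finite, by
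\eqref{eq:trivial}. Assign the indices $j\in[r]$ to scales so that each scale
receives at least $\lfloor r/\ell\rfloor$ of them. If $j$ is assigned to $k$, put
$A_j=A^{(k)}$ and draw the values $\phi_j(x)$, $x\in[M]$, from $\cD^{(k)}$. All these
draws are independent. Write $\Phi=(\phi_1,\ldots,\phi_r)$.

A uniform sample from $[M]^m$ has distinct entries with probability at least
$1-\delta/2$. Given this event, its set of entries is a uniform $m$-subset of
$[M]$. From now on, $X$ and $X'$ denote $m$-subsets, and their distance is
$|X\setminus X'|$.

At most $(mM)^s$ sets lie within distance $s$ of a given set, itself included.
Greedy coloring with $s=\lfloor\log N/\log(mM)\rfloor$ therefore gives a map $\chi$
from $m$-subsets to $[N]$ such that
\begin{equation}\label{eq:color}
X\ne X'\text{ and }\chi(X)=\chi(X')
\quad\Longrightarrow\quad
|X\setminus X'|>\frac{\log N}{\log(mM)}.
\end{equation}

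\medskip\noindent\emph{Step 2: the collision graph.}
Fix $\Phi$. Form a graph with vertices $v=(X,\bh)$, where $\bh\in\cW^r$. Give each
vertex its probability as a weight:
\[
w_\Phi(X,\bh)=\binom Mm^{-1}\prod_{j=1}^rA_j(\phi_j(X))(h_j).
\]
Join $(X,\bh)$ and $(X',\bh')$ if $X\ne X'$, $\chi(X)=\chi(X')$ and
$\rho(\bh,\bh')\le\e$.

Suppose that $\cV$ is an independent set of weight at least $1-\delta/2$. With the
convention $\inf\emptyset=\infty$, define
\[
\Psi_b(\bh,x)=\min\Big\{1,\ \frac1\e\inf\big\{\rho(\bh,\bh'):
(X',\bh')\in\cV,\ \chi(X')=b,\ x\in X'\big\}\Big\}.
\]
These heads are $(1/\e)$-Lipschitz in $\bh$. Let $(X,\bh)\in\cV$ and $b=\chi(X)$. If
$x\in X$, then $\Psi_b(\bh,x)=0$. If $x\notin X$, every vertex in the infimum has
$X'\ne X$ and is not adjacent to $(X,\bh)$, so $\Psi_b(\bh,x)=1$. This would give
case (i). Hence, for every $\Phi$, all independent sets have weight less than
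$1-\delta/2$.

Enumerate the edges. Give each edge in turn the largest mass for which the total
mass incident to each of its endpoints is at most the weight of that endpoint.
Every edge then has a saturated endpoint. So the unsaturated vertices are
independent, and the saturated ones have weight greater than $\delta/2$. We obtain
a symmetric function $y_\Phi\ge0$, supported on adjacent pairs, with
\begin{equation}\label{eq:matching}
\sum_{v'}y_\Phi(v,v')\le w_\Phi(v),\qquad\sum_{v,v'}y_\Phi(v,v')>\frac\delta2.
\end{equation}

Average over $\Phi$. Some distance $t\in[m]$ carries mass at least $\delta/(2m)$.
Fix this $t$, and let $\Lambda^*$ be the law of $(\Phi,X,\bh,X',\bh')$ proportional to
\[
\Prob[\Phi]\;y_\Phi\big((X,\bh),(X',\bh')\big)\;1_{|X\setminus X'|=t}.
\]
It is invariant under the exchange of $(X,\bh)$ and $(X',\bh')$. Let $\Pi^*$ be the
law of $(\Phi,X,\bh,X')$ in which $\Phi$ is drawn as in Step~1, $(X,\bh)\sim w_\Phi$,
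and $X'$ is uniform among the sets at distance $t$ from $X$. By
\eqref{eq:matching}, we have pointwise
\begin{equation}\label{eq:density}
\Lambda^*_{\Phi,X,\bh}\le\frac{2m}\delta\,\Pi^*_{\Phi,X,\bh},
\qquad
\Lambda^*_{\Phi,X,\bh,X'}\le\frac{2m}\delta\,(mM)^t\,\Pi^*.
\end{equation}
The logarithms of the two factors are at most $2\lambda$ and $5t\lambda$.

Let $k$ be the largest scale not exceeding $\lfloor t/4\rfloor+1$. Then $t<8k$, and
\eqref{eq:color} gives $\log N\le24k\log(m/\delta)$. This is the second inequality
of case (ii).

Set $\gamma=15\lambda^2/r$. If $\gamma>\frac1{56}$, then $r<840\lambda^2$, and
\eqref{eq:trivial} gives $d_k(\cA,\e)\le2k\lambda\le1680\,k\lambda^3/r$, as required.
So assume that $\gamma\le\frac1{56}$. Then $r\ge\ell$, and the number $r'$ of
indices assigned to $k$ satisfies $r'\ge r/(2\ell)\ge r/(3\lambda)$.

\medskip\noindent\emph{Step 3: passing to one view.}
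This step follows the entropy argument used for parallel repetition
\citep{Raz1998}. Write $A=A^{(k)}$ and $\cD=\cD^{(k)}$, and consider only the $r'$
indices $j$ assigned to $k$. For each of them independently, choose orderings of
$X$ and $X'$ uniformly among the pairs of orderings that give every common element
the same position in both. Let $J_j$ be the set of $t$ positions at which the
orderings differ. Let $S_j$ and $S_j'$ be the images under $\phi_j$ of the two
ordered samples. We apply this construction under both $\Lambda^*$ and $\Pi^*$.

Let $\Pi^+$ be the law of $(S,J,S',h)$ in which $S\sim\cD^m$ and
$J\sim\mathrm{unif}$ are independent, $S'$ is $S$ with the entries in $J$ redrawn,
and $h\sim A(S)$. Under $\Pi^*$, given any value of $(X,X')$, the tuples
$(S_j,J_j,S_j',h_j)$ are independent with law $\Pi^+$. Indeed, each $\phi_j$ is
evaluated at $m+t$ distinct points. The tuples are therefore also i.i.d.\ without
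the conditioning. Note too that the orderings of $X$ are uniform and independent of
$X'$, so the law of the pairs $(S_j,h_j)$ is determined by that of $(\Phi,X,\bh)$.

Let $\Lambda$ be the law of $(S_j,J_j,S_j',h_j,h_j')$ under $\Lambda^*$, averaged over
the $r'$ indices. By \eqref{eq:density}, data processing, (F1) and convexity,
\[
\KL(\Lambda_{S,h}\|\Pi)\le\frac{2\lambda}{r'}\le\gamma,
\qquad
\KL(\Lambda_{S,J,S',h}\|\Pi^+)\le\frac{5t\lambda}{r'}\le t\gamma.
\]
These imply the first two conditions of \eqref{eq:abc}, because $J$ is uniform and
independent of $(S,h)$ under $\Pi^+$.

By the symmetry of $\Lambda^*$, the tuple $(S',J,S,h')$ has the same law under
$\Lambda$ as $(S,J,S',h)$. Its relative entropy with respect to $\Pi^+$ is thus also
at most $t\gamma$. When $(S',J,S,h')$ has law $\Pi^+$, the triple $(S,J,h')$ has law
$\Theta$. Discarding $S'$ therefore gives the third condition of \eqref{eq:abc}.
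Finally, $\rho(h,h')\le\e$ under $\Lambda$, since $\Lambda^*$ is supported on edges.

Lemma~\ref{lem:rebalance} now provides a $(k,\e)$-decomposition of
$(A^{(k)},\cD^{(k)})$. By the choice of this pair, and since
$\log(m/\gamma)\le\lambda$,
\[
d_k(\cA,\e)\le2\cdot200\,t\gamma\log\frac m\gamma
\le400\cdot8k\cdot\frac{15\lambda^2}r\cdot\lambda
=48000\,\frac kr\,\lambda^3.
\]
This is the first inequality of case (ii), and the proof is complete. \qed

\end{document}
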